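# A Linear Bound for Wolfe's Minimum Norm Point Method using Backward Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

*Wolfe's method* computes the point of smallest norm in the convex hull of finitely many atoms. Its running time depends on an *insertion rule*, which plays the part of the pivot rule in the simplex method. Disser and Mosis (2026) asked whether any insertion rule needs only polynomially many major cycles. This paper shows that one does. In dimension $d$, a memoryless rule that can be evaluated in polynomial time finishes within $\lfloor 4d/3\rfloor$ major cycles from every initial atom, with no nondegeneracy assumption. The rule looks ahead by solving a quadratic program. We also consider starting from an arbitrary *corral*, where a polynomial bound would carry over to the simplex method. There we prove that $d^{O(\log d)}$ major cycles suffice, and we give a subexponential randomized rule that does not look ahead. In particular, no exponential lower bound holds for all insertion rules.

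## 1 Introduction

The *minimum norm point* problem asks for the point of a polytope closest to the origin. Training a hard margin *support vector machine* (SVM) is an instance of it (Bennett and Bredensteiner, 2000), and submodular minimization reduces to it (see Bach, 2013). The classical finite algorithm for the problem is due to Wolfe (1976). It starts from one of the points generating the polytope, called *atoms*, and maintains a working set of atoms, called a *corral*. Each *major cycle* inserts one atom that violates the optimality conditions, which may force other atoms out. An *insertion rule* decides which violating atom to insert.

De Loera et al. (2020) proved that the rule which inserts the violating atom of smallest norm can take exponential time. Disser and Mosis (2026) showed that Wolfe's method generalizes the simplex method. They raised the possibility of a lower bound for all insertion rules at once, and posed the following as their Open Problem 1.

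> Is there an insertion rule for which Wolfe's method needs only polynomially many major cycles in the number of atoms and the dimension?

We answer this question positively for the method as Wolfe defined it, started from a single atom. In dimension $d$, at most $\lfloor 4d/3\rfloor$ major cycles suffice from any atom, and the initial atom is the only one that ever has to be deleted (Theorem 2). A memoryless, polynomial time rule achieves this bound. When the optimal corral is unique, the rule is within a factor $4/3$ of the best rule for that instance (Corollary 3).

We then allow the method to start from any corral. Quasi-polynomially many major cycles always suffice (Theorem 8). A randomized rule that sees only the current corral and the list of violating atoms needs subexponentially many in expectation (Theorem 9).

These results have two limits. First, the rule of Corollary 3 calls a quadratic programming solver to plan its insertions. It settles how many cycles Wolfe's method needs, but it is not a faster solver. Second, we do not obtain a polynomial bound from every corral. By the result of Disser and Mosis, that would give a polynomial pivot rule for bounded nondegenerate linear programs.

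### 1.1 Motivating Example

Knowing the solution does not immediately give a short run, because the rule controls the insertions and not the deletions. Consider the atoms
$$p=(-67,-32,304),\quad a=(-1,1,-92),\quad b=(65,-32,-356),\quad c=(-1,1,40).$$
Their convex hull is the tetrahedron $\{z:\langle w_i,z\rangle\le\beta_i,\ i=1,\dots,4\}$, where
$$w_1=(5,-2,1),\quad w_2=(1,2,0),\quad w_3=(-1,2,0),\quad w_4=(-5,-2,-1),\quad \beta=(33,1,3,95).$$
The origin is interior, so the method must finish with all four atoms.

A facet is a corral when the projection $f_i=\beta_iw_i/\|w_i\|^2$ of the origin onto its plane lies in its relative interior. We have
$$\langle w_2,f_1\rangle=\tfrac{33}{30}>\beta_2,\qquad \langle w_2,f_3\rangle=\tfrac95>\beta_2,\qquad \langle w_3,f_4\rangle=\tfrac{95}{30}>\beta_3 .$$
So only the second facet, $\{a,b,c\}$, is a corral. The existence of such *monostable* tetrahedra goes back to Conway (see Almádi et al., 2025).

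Two features of this example matter below.

1. Every run must pass through $\{a,b,c\}$. A run starting at $p$ therefore deletes $p$, although $p$ belongs to the solution, and takes at least four major cycles.
2. No other atom has to be deleted, as the run $\{p\},\{c\},\{a,c\},\{a,b,c\},\{a,b,c,p\}$ shows.

In higher dimensions one might expect forced deletions to compound, with each reinsertion pushing out further atoms. Theorem 2 shows that the second feature holds for every polytope.

### 1.2 Related Literature

Chakrabarty et al. (2014) and Lacoste-Julien and Jaggi (2015) prove convergence rates for Wolfe's method that depend on metric properties of the polytope. To our knowledge, the only earlier bound in terms of the dimension and the number of atoms, for any rule, is the number of possible corrals, which is exponential. Bach et al. (2026) prove an exponential lower bound for all pivot rules of the active-set method in convex quadratic maximization. Our results exclude an analogue for Wolfe's method.

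Fukuda et al. (1997) prove that short sequences of admissible pivots exist for linear programs and for a class of complementarity problems. Those sequences need not keep feasibility or improve the objective. A run of Wolfe's method must do both.

Lemma 6 is a known observation. It underlies the critical indices of Murty and Fathi (1982) and the analyses of Kalai (1992b) and Matoušek et al. (1996). Our main new step is Lemma 7, which extends the classical fact that a polytope can rest on the facet nearest to its center of mass.

Lemma 11 adapts the argument of Kalai and Kleitman (1992), in the monotone form of Kalai (1992a). Theorem 9 adapts the algorithms and analyses of Kalai (1992b), Gärtner (1995) and Matoušek et al. (1996). Gärtner's algorithm already solves the minimum norm point problem in subexponential time, but it may resume from a stored working set, which an insertion rule cannot do. Our only addition there is to remove this backtracking.

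## 2 Setup and Notation

Let $P$ be a set of $n$ atoms in a Euclidean space, and let $d\ge1$ be the dimension of $\operatorname{conv}(P)$. We write $G+q$ for $G\cup\{q\}$ and $G-q$ for $G\setminus\{q\}$.

For nonempty $G\subseteq P$, let $x(G)$ and $y(G)$ be the unique points of smallest norm in $\operatorname{conv}(G)$ and $\operatorname{aff}(G)$, respectively. The *value* of $G$ is
$$v(G):=\|x(G)\|^2,\qquad v(\emptyset):=\infty .$$
Enlarging a set cannot increase its value.

### 2.1 Corrals

**Definition 1.** A *corral* is a nonempty, affinely independent set $S\subseteq P$ such that $y(S)$ lies in the relative interior of $\operatorname{conv}(S)$. It is *optimal for* $G$ if $S\subseteq G$ and $v(S)=v(G)$, and *optimal* if it is optimal for $P$. An atom $q$ *improves* $S$ if $\langle x(S),q\rangle<v(S)$.

Every singleton is a corral, and a corral has at most $d+1$ atoms. For a corral we have $x(S)=y(S)$, so $\langle x(S),q\rangle=v(S)$ for all $q\in S$.

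### 2.2 Wolfe's Method

We follow the description in De Loera et al. (2020). The method starts from a corral $\{p\}$. While some atom improves the current corral $S$, it performs a major cycle:

1. The insertion rule picks an improving atom $q$. Set $T=S+q$, and let $\lambda$ be the convex coefficients of $x(S)$, with $\lambda_q=0$.
2. While $T$ is not a corral, perform a *minor cycle*. Move $\lambda$ along the segment toward the affine coefficients of $y(T)$ as far as nonnegativity allows. Then delete from $T$ one atom whose coefficient is zero.
3. Replace $S$ by $T$.

Ties in step 2 are broken in any fixed way. A *run* is a sequence of corrals linked by major cycles, and its length is the number of major cycles. It is *inside* $G$ if all its corrals are subsets of $G$. A rule is *memoryless* if its choice depends only on $P$ and $S$.

## 3 Wolfe's Method from a Single Atom

The first two subsections state the results. The third collects the optimality conditions we use, and the fourth contains the proofs.

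### 3.1 Short Runs

**Theorem 2.** *Let $p\in P$, let $S^*$ be an optimal corral, and let $k=\min\{d,|S^*-p|\}$. There is a run from $\{p\}$ to an optimal corral that has length at most $\lfloor 4k/3\rfloor$ and deletes no atom other than $p$. The run does not depend on how ties are broken in minor cycles. Given $S^*$, it can be computed by solving $O(d^2)$ systems of linear equations.*

A simplex with the origin in its interior requires at least $d$ major cycles, so the bound is tight up to the factor $4/3$. The example of Section 1.1 attains it exactly for $d=3$.

### 3.2 A Polynomial Insertion Rule

**Corollary 3.** *There is a deterministic, memoryless insertion rule under which Wolfe's method stops after at most $\lfloor 4d/3\rfloor$ major cycles, for every $P$ and every initial atom. For rational $P$ the rule can be evaluated in polynomial time. If the optimal corral is unique, its run is at most $4/3$ times as long as the shortest run from the same atom to that corral.*

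### 3.3 Optimality Conditions

The following facts are standard (Wolfe, 1976). We include the proof to make clear that they hold for degenerate instances.

**Lemma 4.** *Let $S$ be a corral.*

*(a) Every nonempty $G\subseteq P$ contains a corral that is optimal for $G$.*

*(b) If $S\subseteq G$, then $S$ is optimal for $G$ if and only if no atom of $G$ improves $S$.*

*(c) Inserting an improving atom $q$ leads to a corral $S'\subseteq S+q$ with $v(S')<v(S)$.*

*(d) If $q\notin S$ and $S+q$ is a corral, then $q$ improves $S$ and inserting it leads to $S+q$.*

**Proof.** (a) Take a minimal subset of $G$ whose convex hull contains $x(G)$. By Carathéodory's theorem it is affinely independent and has $x(G)$ in the relative interior of its convex hull. Thus $x(G)$ minimizes the norm locally, and hence globally, on its affine hull.

(b) This is the first order optimality condition for $\|z\|^2$ on $\operatorname{conv}(G)$ at $x(S)$.

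(c) Write $x=x(S)$. The hyperplane $\langle x,\cdot\rangle=v(S)$ contains $S$ and not $q$, so $S+q$ is affinely independent. The norm decreases as we leave $x$ toward $q$, so $y=y(S+q)$ satisfies $\|y\|<\|x\|$. If $\alpha_q$ is the coefficient of $q$ in $y$, then
$$v(S)>\langle x,y\rangle=v(S)+\alpha_q\big(\langle x,q\rangle-v(S)\big),$$
and so $\alpha_q>0$. If there is no minor cycle, we are done. Otherwise the first one makes a move of positive length toward $y$, because $\alpha_q>0$ and $\lambda$ is positive on $S$. This strictly decreases the norm of the current point, and later moves do not increase it.

(d) The point $x(S+q)$ is not in $\operatorname{conv}(S)$, so $v(S+q)<v(S)$. By (b), $q$ improves $S$. No minor cycle takes place. ∎

**Definition 5.** Let $S\subseteq G$ be the current corral. An atom $b\in G$ is *locked in* $G$ if $v(S)<v(G-b)$.

A locked atom belongs to $S$, since otherwise $S\subseteq G-b$. By Lemma 4(c), it stays locked along every run inside $G$. It is also locked in every subset of $G$ that contains $S$.

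**Lemma 6.** *Let $a\in G$, and let $S$ be optimal for $G-a$ but not for $G$. Then $a$ improves $S$. After $a$ is inserted, every $b\in G$ with $v(G-b)\ge v(G-a)$ is locked in $G$.*

**Proof.** By Lemma 4(b), some atom of $G$ improves $S$ and no atom of $G-a$ does. By Lemma 4(c), the next corral has value below $v(S)=v(G-a)\le v(G-b)$. ∎

### 3.4 Proofs for a Single Initial Atom

We order the atoms by *backward elimination*. Starting from the solution, we repeatedly remove the atom whose loss increases the value least, while always keeping the initial atoms available. The method will insert the atoms in the reverse order. We allow a general initial corral $R$ for use in Section 4.

**Lemma 7.** *Let $R$ be a corral and let $S^*$ be an optimal corral. There are distinct atoms $q_1,\dots,q_m\in S^*\setminus R$, with $m\le d$, such that the sets $F_i=\{q_1,\dots,q_i\}$ and $G_i=R\cup F_i$ have the following properties.*

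*(a) $v(G_0)>v(G_1)>\dots>v(G_m)=v(P)$.*

*(b) For $1\le i\le m$, every corral $T\subseteq G_i$ with $v(T)<v(G_{i-1})$ contains $F_i$.*

**Proof.** Call a set $F\subseteq S^*\setminus R$ *irredundant* if $v\big((R\cup F)-q\big)>v(R\cup F)$ for all $q\in F$. Choose a minimal $F\subseteq S^*\setminus R$ with $v(R\cup F)=v(P)$. Put $m=|F|$ and $F_m=F$. This set is irredundant.

We first show that $m\le d$. Fix $p\in R$ and write $x(P)$ as a convex combination of $R\cup F_m$. Suppose $F_m+p$ has a nonzero affine dependence $\gamma$, with its sign chosen so that $\gamma_p\ge0$. The entries of $\gamma$ sum to zero, so some are negative, and these all belong to $F_m$. Add to the convex coefficients the largest multiple of $\gamma$ that keeps them nonnegative. This represents $x(P)$ without one atom of $F_m$, contradicting minimality. So $F_m+p$ is affinely independent and $m\le d$.

Now suppose an irredundant set $F_i$ of size $i\ge1$ has been defined. Let
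$$q_i\in\operatorname*{argmin}_{q\in F_i}\,v(G_i-q),\qquad F_{i-1}=F_i-q_i. \tag{1}$$
Irredundancy gives $v(G_{i-1})>v(G_i)$, as required for (a). If $T\subseteq G_i$ omits some $q\in F_i$, then $v(T)\ge v(G_i-q)\ge v(G_{i-1})$. This proves (b).

It remains to show that $F_{i-1}$ is irredundant, so that the construction can continue. Suppose that $v(G_{i-1}-q)=v(G_{i-1})$ for some $q\in F_{i-1}$. Let $S$ be a corral optimal for $G_{i-1}-q$. It is then optimal for $G_{i-1}$ but not for $G_i$, so $q_i$ improves it by Lemma 6. Since $S+q_i\subseteq G_i-q$,
$$v(G_i-q)\le v(S+q_i)<v(S)=v(G_i-q_i).$$
This contradicts (1). ∎

**Proof of Theorem 2.** Apply Lemma 7 with $R=\{p\}$. Then $G_i=F_i+p$ and $m\le k$. We record two consequences.

* **(A)** A corral optimal for $G_i$ equals $F_i$ or $G_i$. In particular, if $G_i$ is not a corral, then $F_i$ is a corral optimal for $G_i$.
* **(B)** If $i<m$ and $S$ is optimal for $G_i$, then $q_{i+1}$ improves $S$, and inserting it leads to a corral containing $F_{i+1}$.

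Statement (A) is trivial for $i=0$ and follows from Lemmas 7 and 4(a) otherwise. Statement (B) follows from Lemmas 6, 4(c) and 7.

*The run.* We start at $G_0=\{p\}$ and visit only sets of the form $F_i$ or $G_i$. At a corral that is not optimal we act as follows.

1. *At $G_i$, insert $q_{i+1}$.* Here $i<m$, and the insertion is allowed by (B). If $G_{i+1}$ is a corral, we arrive there by Lemma 4(d). Otherwise we arrive at $F_{i+1}$, which is optimal for $G_{i+1}$ by (A).
2. *At $F_i$, if $i<m$ and $F_{i+1}$ is a corral, insert $q_{i+1}$.* By Lemma 4(d) we arrive at $F_{i+1}$.
3. *At $F_i$ in all other cases, insert $p$.* We claim that $F_i$ is not optimal for $G_i$. For $i=m$ this holds because $F_m$ is not optimal. For $i<m$, optimality and (B) would give a corral $T$ with $F_{i+1}\subseteq T\subseteq F_i+q_{i+1}$, so $F_{i+1}$ would be a corral. This proves the claim. By (A), $G_i$ is a corral. By Lemma 4(d), $p$ improves $F_i$ and we arrive at $G_i$.

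Each $q_i$ is inserted once and never deleted. In all three cases the outcome is independent of tie breaking.

*Its length.* Call $i$ a *return* if case 3 occurs at $F_i$. The length of the run is $m$ plus the number of returns.

Let $i$ be a return. Since $F_i$ is not optimal for $G_i$, the run did not reach it by case 1. It therefore came from $F_{i-1}$ by case 2. So both $F_{i-1}$ and $F_i$ are corrals, and $i\ge2$. If $j<i$ is another return, then $F_{j+1}$ is not a corral. Hence $j+1\notin\{i-1,i\}$, which means $j\le i-3$. It follows that there are at most $\lfloor m/3\rfloor$ returns other than $2$.

If $2$ is a return, the run reaches the corral $G_2=\{p,q_1,q_2\}$ after three cycles. We replace these by two. The point $y=x(G_2)$ is a convex combination of the three atoms with positive weights, and $y\ne p$. Hence $\langle p-y,q_j-y\rangle<0$ for some $j\in\{1,2\}$. The point nearest to $y$ on the line through $p$ and $q_j$ then lies strictly between them. Since $\|z\|^2=\|y\|^2+\|z-y\|^2$ on $\operatorname{aff}(G_2)$, the set $\{p,q_j\}$ is a corral. By Lemma 4(d), $\{p\},\{p,q_j\},G_2$ is a run.

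In all cases the length is at most $m+\lfloor m/3\rfloor\le\lfloor4k/3\rfloor$.

*Computing it.* If $S^*+p$ is affinely independent, then $x(P)$ has unique coefficients on this set, and we take $F_m=S^*-p$. Otherwise $S^*+p$ has a single affine dependence up to scale. We add a multiple of it to the coefficients of $x(P)$, as in the proof of Lemma 7. Let $F_m$ consist of the atoms of $S^*$ whose coefficients remain positive. The set $F_m+p$ omits an atom in the support of the dependence, so it is affinely independent. Therefore $F_m$ is minimal.

To find a minimizer in (1), list the $2i$ sets $F_i-q$ and $G_i-q$ for $q\in F_i$. Among those that are corrals, take one of least value. A listed corral associated with $q$ has value at least $v(G_i-q)$. For a minimizer $q$, the set $F_i-q$ is irredundant, so one of its two listed sets is a corral optimal for $G_i-q$. The selected corral therefore identifies a minimizer. Testing a set and finding its value takes one linear system, so $O(d^2)$ systems suffice in total. ∎

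**Proof of Corollary 3.** The rule first computes an optimal corral $S^*$. A rational convex quadratic program can be solved exactly in polynomial time (Kozlov et al., 1980), which gives $x(P)$. The support of any vertex of
$$\Big\{\lambda\ge0:\ \sum_{q\in P}\lambda_q=1,\ \sum_{q\in P}\lambda_q\,q=x(P)\Big\}$$
is an optimal corral, and a vertex can be found by linear programming.

Next the rule computes the $n$ runs of Theorem 2, one for each initial atom. These depend only on $P$. If the current corral occurs in one of them, the rule takes an occurrence with the fewest remaining cycles and makes the insertion made there. At any other corral it inserts the first improving atom.

Every singleton occurs in one of the runs, and the smallest number of remaining cycles drops with each major cycle. So the method stops within $\lfloor 4k/3\rfloor$ cycles. If $S^*$ is the only optimal corral, every run from $\{p\}$ to $S^*$ must insert all of $S^*-p$ and so has length at least $k$. ∎

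## 4 Wolfe's Method from an Arbitrary Corral

This section treats warm starts, in which the method begins at any corral. We state two bounds and then prove the first.

**Theorem 8.** *From every corral with $s$ atoms there is a run to an optimal corral of length at most*
$$2d\,s^{(3+\log_2 s)/2}.$$
*It can be found with $\operatorname{poly}(n)\,s^{O(\log s)}$ evaluations of $v$ and simulated major cycles.*

Since $s\le d+1$, the memoryless rule that always takes the first step of a shortest run needs at most $(d+1)^{O(\log (d+1))}$ cycles from every corral. The bound is polynomial in $d$ when $s\le 2^{O(\sqrt{\log d})}$.

The next rule never evaluates $v$ or simulates a cycle.

**Theorem 9.** *There is a randomized insertion rule whose expected number of major cycles, from every corral, is at most*
$$\exp\Big(O\big(\sqrt{d\log(2+n/d)}\,\big)\Big).$$
*It observes only which atoms are in the current corral and which atoms improve it, and it performs $\operatorname{poly}(n)$ operations per insertion.*

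Theorem 9 is proved in Appendix A.

### 4.1 Proofs for an Arbitrary Corral

After $q_i$ is inserted, Lemma 7 leaves only the atoms of the initial corral free to enter and leave. The following definition lets us argue by induction on the number of such atoms.

**Definition 10.** Let $B\subseteq G\subseteq P$. A corral $S\subseteq G$ *settles* $(G,B)$ if it is optimal for $G$ or omits an atom of $G\setminus B$.

Every corral $S\subseteq G$ that contains $B$ settles $(G,B)$, since it either equals $G$ or omits an atom outside $B$. Define an increasing function $h$ by
$$h(0)=0,\qquad h(t)=h(t-1)+2h(\lfloor t/2\rfloor)+1 .$$

**Lemma 11.** *Let $B\subseteq G$. From every corral $S\subseteq G$ there is a run inside $G$, of length at most $h(|B|)$, whose last corral settles $(G,B)$.*

**Proof.** We use induction on $t=|B|$. For $t=0$ the corral $S$ already settles $(G,B)$. Let $t\ge1$ and $u=\lfloor t/2\rfloor$. If any run constructed below ends at a corral that settles $(G,B)$, we stop there.

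We first collect $u+1$ atoms of $B$, each of which can be made absent quickly. Start with $A=\emptyset$. While $|A|\le u$, apply the induction hypothesis to $(G,A)$, starting from $S$. This gives a run of length at most $h(u)$ whose last corral settles $(G,A)$ but not $(G,B)$. That corral omits an atom of $B\setminus A$. Add this atom to $A$ and record the run.

When $|A|=u+1$, choose $a\in A$ minimizing $v(G-a)$ and concatenate four runs.

1. Follow the recorded run from $S$ to a corral that omits $a$.
2. Apply the induction hypothesis to $(G-a,B-a)$. Unless the last corral settles $(G,B)$, it is optimal for $G-a$ but not for $G$.
3. Insert $a$. By Lemma 6, every atom of $A$ is now locked in $G$.
4. Apply the induction hypothesis to $(G,B\setminus A)$, where $|B\setminus A|=t-u-1\le u$. The last corral contains $A$, so it settles $(G,B)$.

The total length is at most $h(u)+h(t-1)+1+h(u)=h(t)$. ∎

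**Proof of Theorem 8.** Let $R$ be the initial corral and take the sets of Lemma 7. The corral $R$ is optimal for $G_0$.

From a corral optimal for $G_{i-1}$, insert $q_i$, which is allowed by Lemma 6. Then apply Lemma 11 to $(G_i,R)$. By Lemma 7(b) the last corral contains $F_i=G_i\setminus R$, so it is optimal for $G_i$. After $m\le d$ such stages we reach an optimal corral, having used at most $d\,(h(s)+1)$ cycles.

Summing the recurrence gives $h(t)\le t\,(2h(\lfloor t/2\rfloor)+1)$. Hence $h(t)+1\le2t\,(h(\lfloor t/2\rfloor)+1)$ for $t\ge1$. With $L=\log_2s$ and $J=\lfloor L\rfloor$, iterating this yields
$$\log_2(h(s)+1)\le\sum_{j=0}^{J}(L+1-j)=(J+1)\Big(L+1-\frac J2\Big)\le\frac{(L+1)(L+2)}2 .$$
Thus $h(s)+1\le2s^{(L+3)/2}$.

An optimal corral is found with $O(n)$ evaluations of $v$, by discarding atoms as long as the value stays the same. The sets of Lemma 7 take $O(d^2)$ more. The construction in Lemma 11 makes one recursive call of size $t-1$ and at most $u+2$ of size at most $u$. It also uses $u+1$ evaluations and one insertion. The same iteration therefore bounds its total cost by $O(t^{O(\log t)})$. ∎

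## 5 Summary of Regimes

The bounds depend on where the method starts and on what the rule may compute.

| Start | Computation used by the rule | Major cycles |
|---|---|---|
| Any atom | One optimal corral, then linear algebra | $\lfloor4d/3\rfloor$ |
| Any corral with $s$ atoms | $\operatorname{poly}(n)\,s^{O(\log s)}$ subproblems | $2d\,s^{(3+\log_2s)/2}$ |
| Any corral | Improvement tests and random choices | $\exp\big(O(\sqrt{d\log(2+n/d)})\big)$ in expectation |

The proofs use the minor cycles only through parts (c) and (d) of Lemma 4. The three bounds therefore also hold for the fully corrective variant, in which a major cycle moves to the corral optimal for $S+q$.

## 6 Applications

### 6.1 Support Vector Machines and Submodular Functions

Let $X_+$ and $X_-$ be finite, linearly separable classes, possibly in the feature space of a kernel. Take as atoms the differences $z_+-z_-$ with $z_\pm\in X_\pm$. Then $x(P)=c_+-c_-$, where $c_+$ and $c_-$ are nearest points of the two convex hulls. This vector is the hard margin SVM direction (Bennett and Bredensteiner, 2000).

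**Corollary 12.** *Suppose $c_+$ and $c_-$ are convex combinations of $\sigma$ support vectors in total. From any initial pair of examples, some run of Wolfe's method finds the exact SVM direction within $\lfloor4(\sigma-1)/3\rfloor$ major cycles.*

**Proof.** The differences between positive and negative support vectors generate a polytope of dimension at most $\sigma-2$ that contains $x(P)$. By Lemma 4(a), at most $\sigma-1$ of these differences form an optimal corral. Apply Theorem 2. ∎

This bound does not depend on the sample size, the dimension or the margin.

Theorem 2 also applies when there are exponentially many atoms. The base polytope of a submodular function on $N$ elements has dimension at most $N-1$. So from any vertex, some run reaches its minimum norm point within $\lfloor4(N-1)/3\rfloor$ cycles. The inserted vertices need not be the greedy choices of the Fujishige–Wolfe algorithm.

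### 6.2 Strongly Polynomial Algorithms

De Loera et al. (2020) show that linear programming reduces in strongly polynomial time to the minimum norm point problem. The next corollary shows that nothing is lost by restricting the search for a strongly polynomial minimum norm point algorithm to Wolfe's method.

**Corollary 13.** *Some insertion rule makes Wolfe's method strongly polynomial, counting the work of the rule, if and only if the minimum norm point problem has a strongly polynomial algorithm.*

**Proof.** One direction is immediate. For the other, $O(n)$ calls to the algorithm give an optimal corral, as in the proof of Theorem 8. The rest of the rule in Corollary 3 consists of comparisons and polynomially many linear systems formed from the atoms. So does the method itself, because each of its $O(d)$ major cycles has at most one minor cycle. Gaussian elimination is strongly polynomial (Edmonds, 1967). ∎

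## 7 Discussion

Although Wolfe's method can reproduce the simplex method from a suitable corral, no instance can force a long run from a single atom. A superpolynomial lower bound for all insertion rules would need a warm start with $2^{\omega(\sqrt{\log d})}$ atoms, and it could be at most quasi-polynomial. Whether such a bound exists remains open.

We also do not know the best constant in Theorem 2, which lies between $1$ and $4/3$. Nor do we know whether polynomially many cycles can be achieved by a rule that runs in strongly polynomial time. By Section 6.2, such a rule would solve linear programming in strongly polynomial time.

## Appendix A.

This appendix proves Theorem 9. The rule consists of two recursive procedures that act on the current corral. Put $D=d+1$.

**Few atoms.** The procedure $\mathrm{Search}(G,B,\ell)$ requires that $B\subseteq G$, that $|B|<2^\ell$, and that the current corral lies in $G$. At its start, and after each recursive call or insertion, it returns if the current corral settles $(G,B)$. For $\ell=0$ it returns at once. For $\ell\ge1$, put $r=2^{\ell-1}$.

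1. Draw $\tau$ uniformly from $\{1,\dots,r\}$ and set $A=\emptyset$.
2. For $i=1,\dots,\tau$: call $\mathrm{Search}(G,A,\ell-1)$, let $a_i$ be the first atom of $B\setminus A$ missing from the corral, and add $a_i$ to $A$.
3. Call $\mathrm{Search}(G-a_\tau,B-a_\tau,\ell)$.
4. Insert $a_\tau$.
5. Call $\mathrm{Search}(G,B-a_\tau,\ell)$.

By induction on $(\ell,|B|)$, the procedure ends at a corral that settles $(G,B)$. Indeed, suppose it has not yet returned. In step 2 the corral settles $(G,A)$ but not $(G,B)$, so $a_i$ exists. After step 3 the corral is optimal for $G-a_\tau$ but not for $G$. By Lemma 6, step 4 is allowed and locks $a_\tau$. The corral reached in step 5 thus contains $a_\tau$ and settles $(G,B)$.

Let $E_\ell(k)$ be the largest expected number of cycles in a call of level $\ell$ that starts with at most $k$ atoms of $B$ unlocked in $G$. Put $E_\ell=E_\ell(2^\ell-1)$. We have $E_\ell(0)=0$, because the corral then contains $B$.

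Step 2 costs at most $rE_{\ell-1}$ in expectation. Each $a_i$ is missing from some corral of the run, so it was unlocked at the start. Step 3 therefore costs at most $E_\ell(k-1)$.

For step 5, imagine continuing step 2 for all $r$ rounds, or until the procedure would return. The imagined exploration is independent of $\tau$, and the actual one is its truncation after round $\tau$. It produces distinct, initially unlocked atoms $a_1,\dots,a_\rho$ with $\rho\le k$. Rank them by decreasing $v(G-a_i)$, breaking ties arbitrarily.

Conditionally on the exploration, each of these atoms is selected with probability $1/r$. If $\tau>\rho$, the call ends in step 2. If the selected atom has rank $j$, Lemma 6 shows that at least $j$ of these atoms are locked after step 4. Later calls use fresh randomness. With $c=rE_{\ell-1}+1$, we obtain
$$E_\ell(k)\le c+E_\ell(k-1)+\frac1r\sum_{j=1}^kE_\ell(k-j). \tag{2}$$

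Let $z=1+2/\sqrt r$. Then $z\le 4=r(z-1)^2$, which is equivalent to $\frac1z+\frac1{r(z-1)}\le1$. By induction on $k$, (2) gives
$$E_\ell(k)\le c+c(k-1)z^k\Big(\frac1z+\frac1{r(z-1)}\Big)\le ckz^k .$$
Since $k<2r$, it follows that $E_\ell+1\le3r^2e^{4\sqrt r}(E_{\ell-1}+1)$. Taking logarithms and summing over the levels,
$$\ln(E_\ell+1)=O(2^{\ell/2}). \tag{3}$$

**Many atoms.** The procedure $\mathrm{Solve}(G)$ returns at once if the current corral $S$ is optimal for $G$. Otherwise it acts as follows.

* If $|G|\le2D$, it calls $\mathrm{Search}(G,G,\ell)$ with the least $\ell$ such that $2^\ell>|G|$.
* If $|G|>2D$, it draws $a$ uniformly from $G\setminus S$ and calls $\mathrm{Solve}(G-a)$. If $a$ improves the resulting corral, it inserts $a$ and calls $\mathrm{Solve}(G)$.

It ends at a corral optimal for $G$. The insertion rule is $\mathrm{Solve}(P)$. By (3), there is $K=e^{O(\sqrt D)}$ such that a call with $|G|\le2D$ costs at most $K-1$ in expectation. We may therefore assume $n>2D$.

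Let $U(N,k)$ be one plus the largest expected cost of a call with $|G|=N$ and at least $D-k$ atoms locked in $G$. We set it to one if there is no such call.

Say that $a\in G$ is *needed* if $v(G-a)>v(G)$. Needed atoms lie in every corral optimal for $G$, so there are at most $D$ of them. Locked atoms are needed and lie in $S$. Hence at most $k$ atoms of $G\setminus S$ are needed.

The insertion and the second call take place exactly when the drawn atom is needed. Rank the needed atoms of $G\setminus S$ by decreasing $v(G-a)$. By Lemma 6, drawing the one of rank $j$ locks at least $j$ further atoms. Since $|G\setminus S|\ge N-D$, for $N>2D$ we have
$$U(N,k)\le U(N-1,k)+\frac1{N-D}\sum_{j=1}^kU(N,k-j). \tag{4}$$

Let $\Lambda=1+\ln(n/D)$ and $\theta=\frac12\sqrt{D/\Lambda}$, so that $\theta\le D/2$. Define
$$C_{2D}=1,\qquad C_N=C_{N-1}\Big(1-\frac{\theta}{N-D}\Big)^{-1}.$$
We have $U(2D,k)\le K$ and $\sum_{j\ge1}(1+1/\theta)^{-j}=\theta$. Induction on $N$ and $k$ in (4) then gives $U(N,k)\le KC_N(1+1/\theta)^k$.

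Since $-\ln(1-t)\le2t$ on $[0,\frac12]$, we have $\ln C_n\le2\theta\Lambda$. Therefore
$$U(n,D)\le K\exp\big(2\theta\Lambda+D/\theta\big)=K\exp\big(3\sqrt{D\Lambda}\big),$$
which is the claimed bound.

**Work per insertion.** By Lemma 4(b), every test above needs only the current corral and the list of improving atoms.

The recursion depth is $O(n)$. Along nested calls of Solve, either $G$ shrinks or the number of locked atoms grows, and that number never decreases. Along nested calls of Search, $(\ell,|B|)$ decreases lexicographically, with $|B|<2^\ell\le4D$.

A call that does not return at once cannot return before the next insertion. All such calls opened between two insertions are therefore nested. Each call makes $O(d)$ direct calls, so the work between two insertions is polynomial in $n$. ∎

## References

G. Almádi, R. J. MacG. Dawson and G. Domokos. Building a monostable tetrahedron. arXiv preprint, 2025.

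E. Bach, Y. Disser, S. Huiberts and N. Mosis. An unconditional lower bound for the active-set method in convex quadratic maximization. *SODA*, 2026.

F. Bach. Learning with submodular functions: a convex optimization perspective. *Foundations and Trends in Machine Learning*, 6, 2013.

K. P. Bennett and E. J. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.

D. Chakrabarty, P. Jain and P. Kothari. Provable submodular minimization using Wolfe's algorithm. *NeurIPS*, 2014.

J. A. De Loera, J. Haddock and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49, 2020. arXiv:1710.02608.

Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B, 1967.

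K. Fukuda, H.-J. Lüthi and M. Namiki. The existence of a short sequence of admissible pivots to an optimal basis in LP and LCP. *International Transactions in Operational Research*, 4, 1997.

B. Gärtner. A subexponential algorithm for abstract optimization problems. *SIAM Journal on Computing*, 24, 1995.

G. Kalai. Upper bounds for the diameter and height of graphs of convex polyhedra. *Discrete & Computational Geometry*, 8, 1992a.

G. Kalai. A subexponential randomized simplex algorithm. *STOC*, 1992b.

G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the American Mathematical Society*, 26, 1992.

M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NeurIPS*, 2015.

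J. Matoušek, M. Sharir and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16, 1996.

K. G. Murty and Y. Fathi. A critical index algorithm for nearest point problems on simplicial cones. *Mathematical Programming*, 23, 1982.

P. Wolfe. Finding the nearest point in a polytope. *Mathematical Programming*, 11, 1976.
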